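# Nonnegative FARIMA models with uncorrelated but non-independent errors: how fast can the errors mix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portmanteau tests for weak FARIMA models are justified under a strong mixing assumption on the errors, and they are applied to nonnegative series such as squared returns. With independent errors, a long memory FARIMA process cannot be nonnegative. We determine how far the mixing framework extends to such series. For a memory parameter $0<d<1/2$ and any mixing rate that is at least polynomial, we prove a lower bound on both tails of every weak FARIMA process whose errors satisfy the usual moment and mixing condition. We then construct a white noise that attains this bound up to a constant factor in the threshold. This gives a necessary and sufficient condition on the rate for a nonnegative model to exist. In particular, the rate $\exp(-h^\gamma)$ is possible if and only if $\gamma<1-2d$, and in that case the errors can be chosen to be martingale differences.

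## 1. Introduction

The fractional autoregressive integrated moving average (FARIMA) model of Granger and Joyeux (1980) and Hosking (1981) is the standard parametric description of long memory. A centered stationary process $(X_t)_{t\in\mathbb Z}$ follows it if
$$a(L)(1-L)^dX_t=b(L)\epsilon_t .\tag{1}$$
Here $L$ is the back-shift operator, and $a,b$ are real polynomials with $a(0)=b(0)=1$ and no zero in the closed unit disk. Throughout the paper $0<d<1/2$. The model is called *strong* if the errors are iid. It is called *weak* if they only satisfy

**(A0):** $\mathbb E\epsilon_t=0$, $\mathbb E\epsilon_t^2=\sigma^2>0$ and $\mathbb E\epsilon_s\epsilon_t=0$ for $s\ne t$.

Boubacar Maïnassara, Esstafa and Saussereau (2019a,b) developed estimation and diagnostic checking for weak FARIMA models with strongly mixing errors. In the second paper they fit the model to the squared returns of the S&P 500 and Nikkei indices. Their tests reject the strong model and do not reject the weak one.

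Squared returns are nonnegative, so the centered series is bounded from below. This alone excludes the strong model, because the moving average coefficients of (1) are eventually positive and not summable. Seo (2026) studies this obstruction for linear models with values in a cone. The argument adds up the lower endpoints of the individual terms, so it does not apply to errors that are only uncorrelated.

Nonnegative weak FARIMA processes do exist: Giraitis, Surgailis and Škarnulis (2018) constructed covariance stationary FIGARCH processes. Their errors, however, are the product of an iid sequence and a long memory conditional mean. Hence $|\epsilon_t|$ has non-summable autocovariances, which is incompatible with the mixing assumption behind the tests.

It is therefore not clear whether that assumption can hold for any nonnegative long memory series, or at which rate. We answer both questions. For every rate $e^{-\phi(h)}$ that is at least polynomial, a nonnegative model satisfying the assumption and mixing at this rate exists if and only if
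$$\sum_{n\ge1}n^{d-1}\Big(1+\sum_{h=1}^{n-1}\frac1{\phi(h)}\Big)^{-1/2}<\infty .\tag{2}$$
Monotonicity is the only regularity required of $\phi$. When the series diverges, its partial sums determine the thinnest tail that $X_t$ can have. To our knowledge, no such results were available for dependent mixing errors.

The lower bound uses Cantor-type blocks, which Merlevède, Peligrad and Rio (2009) used to obtain upper bounds for sums of mixing variables. The matching example rests on the finitely dependent coloring of Holroyd and Liggett (2016). It also uses a way of forbidding long runs that is inspired by the one-dependent processes of Aaronson, Gilat, Keane and de Valk (1989). The positivity argument for this device is of the kind used for the Lovász local lemma.

Section 2 gives the assumptions. The results are stated in Section 3 and illustrated in Section 4. The proofs are in the Appendix.

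## 2. Assumptions and notation

Let $\alpha(h)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(\epsilon_t,t\le0)$ and $B\in\sigma(\epsilon_t,t\ge h)$. Let $\beta(h)\ge\alpha(h)$ be the total variation distance between the joint law of these two half-sequences and the product of their laws.

We keep the labels of Boubacar Maïnassara et al. (2019b). Their assumption (A2) concerns the parameter space and plays no role here.

**(A1):** $(\epsilon_t)$ is strictly stationary and ergodic.

**(A3):** For an integer $\tau\ge2$ and some $\nu\in(0,1]$, we have $\mathbb E|\epsilon_t|^{\tau+\nu}<\infty$ and $\sum_h(h+1)^{k-2}\alpha(h)^{\nu/(k+\nu)}<\infty$ for $k=1,\dots,\tau$.

**(A4):** $\epsilon_t$ has a density that is positive near zero.

The limit laws of their test statistics use $\tau=4$. Our lower bound needs only $\tau=2$.

A *rate function* is a nondecreasing map $\phi:\{0,1,\dots\}\to[1,\infty]$ with $\phi(0)=1$ and $\liminf_{h\to\infty}\phi(h)/\log h>0$. We associate with it
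$$H(n)=\sum_{h=0}^{n-1}\frac1{\phi(h)},\qquad \Phi(n)=\frac n{H(n)},\qquad D(N)=\sum_{n=1}^N\frac{n^{d-1}}{\sqrt{H(n)}}=\sum_{n=1}^Nn^{d-3/2}\sqrt{\Phi(n)} .$$
Thus $\Phi$ is the running harmonic mean of $\phi$, and (2) reads $D(\infty)<\infty$.

## 3. Tails and nonnegativity in weak FARIMA models

### 3.1. A lower bound and its optimality

**Theorem 1.** *Assume (A0), (A1) and (A3) with $\tau=2$. Let $\phi$ be a rate function such that $\alpha(h)\le e^{-\phi(h)}$ for all large $h$. Then there is $c>0$ such that the solution of (1) satisfies, for all large $N$,*
$$\mathbb P\big(X_0>cD(N)\big)\ge e^{-\Phi(N)}\qquad\text{and}\qquad \mathbb P\big(X_0<-cD(N)\big)\ge e^{-\Phi(N)} .$$

The proof is given in Subsection A.2. The next result shows that only the constant can be improved, whatever the rate.

**Theorem 2.** *Let $\phi$ be a rate function and $\tau\ge2$. There is a bounded noise satisfying (A0), (A1) and (A3), with $\beta(h)\le e^{-\phi(h)}$ for $h\ge2$, that has the following property. For every model (1) driven by this noise there is $C<\infty$ such that*
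$$\mathbb P\big(|X_0|>CD(N)\big)\le e^{-\Phi(N)}\qquad\text{for all }N\ge1 .$$

The proof occupies Subsections A.3 and A.4.

### 3.2. Nonnegative models

**Corollary 3.** *Fix $a,b,d$, an integer $\tau\ge2$ and a rate function $\phi$. Consider the noises that satisfy (A0), (A1), (A3) and $\alpha(h)\le e^{-\phi(h)}$ for all large $h$. The following are equivalent.*

1. *For one of these noises and some constant $\mu$, the process $\mu+X_t$ is nonnegative.*
2. *For one of these noises, $X_t$ is bounded.*
3. *Condition (2) holds.*

Indeed, the first statement implies the third by Theorem 1. The third implies the second by letting $N\to\infty$ in Theorem 2, since $\Phi(N)\to\infty$. The second clearly implies the first.

**Remark 1.** Suppose that $\phi$ is finite and that $\phi(h)/h^\kappa$ is eventually nonincreasing for some $\kappa<1$. Then $\Phi\asymp\phi$, and (2) becomes
$$\sum_{h\ge1}h^{d-3/2}\sqrt{\phi(h)}<\infty .\tag{3}$$

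Under (3), the noise can be chosen conditionally heteroscedastic.

**Theorem 4.** *Let $\tau\ge2$ and let the rate function $\phi$ satisfy (3). Let $(\eta_t)$ be iid uniform on $[-1,1]$. There is a noise $\epsilon_t=\sigma_t\eta_t$, with $\sigma_t\in(0,1]$ a function of $\eta_{t-1},\eta_{t-2},\dots$, that satisfies (A0), (A1), (A3), (A4) and $\beta(h)\le e^{-\phi(h)}$ for $h\ge1$, and for which the solution of (1) is bounded.*

The proof is given in Subsection A.5.

**Remark 2.** The noise of Theorem 2 is not claimed to be a martingale difference or to satisfy (A4). For irregular rates that satisfy (2) but not (3), we do not know whether a martingale difference example exists.

## 4. Illustrations

### 4.1. Explicit rates

Take $\phi(h)=h^\gamma$ for $h\geq1$, and put $T(x)=-\log\mathbb P(X_0<-x)$. Theorems 1 and 2 give the fastest possible growth of $T(x)$ as $x\to\infty$.

| Exponent | Order of $D(N)$ | Order of $\Phi(N)$ | Thinnest possible tail |
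|---|---|---|---|
| $0<\gamma<1-2d$ | $1$ | $N^\gamma$ | bounded support |
| $\gamma=1-2d$ | $\log N$ | $N^\gamma$ | $\log T(x)\asymp x$ |
| $1-2d<\gamma<1$ | $N^{d-(1-\gamma)/2}$ | $N^\gamma$ | $T(x)\asymp x^{2\gamma/(\gamma+2d-1)}$ |
| $\gamma=1$ | $N^d/\sqrt{\log N}$ | $N/\log N$ | $T(x)\asymp x^{1/d}(\log x)^{1/(2d)-1}$ |
| $\gamma>1$ | $N^d$ | $N$ | $T(x)\asymp x^{1/d}$ |

At the boundary, the rate $\phi(h)\sim h^{1-2d}(\log h)^{-s}$ allows a nonnegative model if and only if $s>2$.

### 4.2. Squared returns

Take $X$ from Theorem 4, a constant $\mu>\|X_0\|_\infty$, and iid symmetric signs $\zeta_t$ independent of $X$. Then $\zeta_t\sqrt{\mu+X_t}$ is a martingale difference sequence whose centered squares follow (1), with (A0), (A1), (A3) and (A4) all in force. So the noise assumptions of Boubacar Maïnassara et al. (2019b) can be met by squared returns.

On the other hand, Theorem 1 excludes every geometrically mixing noise with a moment of order above two. This covers the finite variance GARCH noises and the noise $\eta_t^2\eta_{t-1}$ of their simulations. If the memory parameters equal their estimates, $0.2338$ for the S&P 500 and $0.2132$ for the Nikkei, then the critical values of $\gamma$ are $0.5324$ and $0.5736$.

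## References

Aaronson, J., Gilat, D., Keane, M. and de Valk, V. (1989). An algebraic construction of a class of one-dependent processes. *Ann. Probab.* 17, 128–143.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 357–367.

Boubacar Maïnassara, Y., Esstafa, Y. and Saussereau, B. (2019a). Estimating FARIMA models with uncorrelated but non-independent error terms. arXiv:1910.07213.

Boubacar Maïnassara, Y., Esstafa, Y. and Saussereau, B. (2019b). Diagnostic checking in FARIMA models with uncorrelated but non-independent error terms. arXiv:1912.00013.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13, 691–696.

Giraitis, L., Surgailis, D. and Škarnulis, A. (2018). Stationary integrated ARCH(∞) and AR(∞) processes with finite variance. *Econometric Theory* 34, 1159–1179.

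Granger, C. W. J. and Joyeux, R. (1980). An introduction to long-memory time series models and fractional differencing. *J. Time Ser. Anal.* 1, 15–29.

Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. *Forum Math. Pi* 4, e9.

Hosking, J. R. M. (1981). Fractional differencing. *Biometrika* 68, 165–176.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7, 349–382.

Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*, IMS Collections 5, 273–292.

Seo, W.-K. (2026). Admissibility of linear time series models under cone constraints. arXiv:2611.32414.

## Appendix A. Proofs

The letters $c,C$ denote positive constants that may change from line to line. Intervals are intervals of integers. A process is *$r$-dependent* if its restrictions to two sets at distance greater than $r$ are independent. On $\mathbb Z$ it suffices to check this for half-lines.

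### A.1. Preliminary results

The functions $H$ and $\Phi$ are nondecreasing. For positive integers $k,l,n,N$ we have
$$1\le H(n)\le n,\quad H(kn)\le kH(n),\quad H(n+l)\le H(n)+l/\phi(n),$$
$$c\log n\le\Phi(n)\le\phi(n),\quad \Phi(kn)\le k\Phi(n),\quad D(N)\ge N^{d-1/2}\sqrt{\Phi(N)} .$$
The logarithmic bound follows by splitting the sum $H(n)$ at $\sqrt n$. The others follow from monotonicity.

We have $X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$ in $\mathbb L^2$, where $\sum\psi_jz^j=(1-z)^{-d}b(z)/a(z)$. The coefficients of $b/a$ decay exponentially and $b(1)/a(1)>0$. Stirling's formula therefore gives
$$\psi_j\sim cj^{d-1},\qquad \psi_j-\psi_{j-1}=O(j^{d-2}).\tag{4}$$
If the noise is stationary and $|\epsilon_1+\dots+\epsilon_n|\le M(n)$ a.s. for every $n$, summation by parts gives
$$\Big|\sum_{j<N}\psi_j\epsilon_{-j}\Big|\le C\sum_{1\le n<N}n^{d-2}M(n)+CN^{d-1}M(N).\tag{5}$$

We use the following published results.

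* **Davydov (1968).** If $\xi\in\mathbb L^2$ and an event $E$ depend on opposite half-lines at distance at least $g$, then $|\mathrm{Cov}(\xi,1_E)|\le C\|\xi\|_2\,\alpha(g)^{1/2}$.
* **Ibragimov (1962).** Under (A0), (A1) and (A3) with $\tau=2$, the sum $n^{-1/2}(\epsilon_1+\dots+\epsilon_n)$ converges in law to $\mathcal N(0,\sigma^2)$.
* **Azuma (1967).** A sum of $n$ martingale differences bounded by one exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2n)}$.
* **Holroyd and Liggett (2016, Theorem 1).** There is a stationary $1$-dependent sequence with values in $\{1,2,3,4\}$ whose neighboring terms always differ.

### A.2. Proof of Theorem 1

We may take $\sigma=1$. We may also assume that $\alpha(h)\le e^{-\phi(h)}$ for all $h\ge1$. Indeed $\alpha\le1/4$, and replacing finitely many initial values of $\phi$ by $1$ decreases $\Phi$ and changes $D$ by a bounded factor.

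The assumptions are invariant under time reversal and change of sign. It therefore suffices to treat the upper tail of $X=\sum_{t\ge0}\psi_t\epsilon_t$. Since $\nu\le1$, (A3) gives
$$\sum_h\alpha(h)^{1/3}<\infty,\qquad\text{and hence}\qquad\alpha(h)^{1/3}\le C/h.\tag{6}$$

For an event $E$ of positive probability, put $\mu^E_t=\mathbb E[\epsilon_t\mid E]$. We first show that conditional means are almost additive for distant events.

**Lemma 1.** *Let $E\in\sigma(\epsilon_t,t\le u-g)$ and $E'\in\sigma(\epsilon_t,t\ge u+g)$. Assume that $w=\mathbb P(E)\mathbb P(E')>0$ and $\alpha(g)\le w/2$. Then $\mathbb P(E\cap E')\ge w/2$, and every $\xi=\sum c_t\epsilon_t\in\mathbb L^2$ satisfies*
$$\big|\mathbb E[\xi\mid E\cap E']-\mathbb E[\xi\mid E]-\mathbb E[\xi\mid E']\big|\le C\|\xi\|_2\,\alpha(g)^{1/2}/w.\tag{7}$$
*If both events depend only on an interval $I$ with $|I|\ge g$, then*
$$\|\mu^{E\cap E'}-\mu^E-\mu^{E'}\|_{\ell^1}\le C\,(|I|/g)\,\alpha(g)^{1/6}/w.\tag{8}$$

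*Proof.* The first claim follows from $|\mathbb P(E\cap E')-w|\le\alpha(g)$.

Let $\xi^-=\sum_{t\le u}c_t\epsilon_t$, so that $\|\xi^-\|_2\le\|\xi\|_2$. By Davydov's inequality, both $\mathbb E[\xi^-1_{E'}]$ and $\mathbb E[\xi^-1_E1_{E'}]-\mathbb P(E')\mathbb E[\xi^-1_E]$ are at most $C\|\xi\|_2\alpha(g)^{1/2}$ in absolute value. Moreover, since $\alpha(g)\le\mathbb P(E)$,
$$|\mathbb E[\xi^-1_E]|\,\Big|\frac{\mathbb P(E')}{\mathbb P(E\cap E')}-\frac1{\mathbb P(E)}\Big|\le\|\xi\|_2\,\frac{2\alpha(g)}{w\sqrt{\mathbb P(E)}}\le\frac{2\|\xi\|_2\,\alpha(g)^{1/2}}w .$$
This proves (7) for $\xi^-$. The argument for $\xi-\xi^-$ is symmetric.

For (8), apply (7) to $\epsilon_t$ at the sites within distance $g$ of $I$. There are at most $3|I|$ of them. At distance $h>g$ from $I$, each of the three conditional means is at most $C\alpha(h)^{1/2}/w$ in absolute value. Now sum and use (6). ∎

**Lemma 2.** *There is $R\ge60$ such that, for all large $n$, some event $E^{(n)}\in\sigma(\epsilon_t,\,3n<t\le4n)$ satisfies*
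$$\mathbb P(E^{(n)})\ge2e^{-\Phi(n)/R},\qquad\mathbb E[X\mid E^{(n)}]\ge cn^{d-1/2}\sqrt{\Phi(n)} .$$

*Proof.* Let $l=\lceil RH(n)\rceil$, which is $o(n)$. Let $m=2^J$ be the largest power of two with $4ml\le n$. Put $E_0=\{\epsilon_1+\dots+\epsilon_l>0\}$. If $R$ is large, the central limit theorem and boundedness in $\mathbb L^2$ give
$$\mathbb P(E_0)\ge1/4,\qquad\sum_{t=1}^l\mu^{E_0}_t\ge\sqrt l/2 .$$
Bessel's inequality gives $\|\mu^{E_0}\|_{\ell^2}\le2$. Davydov's inequality gives $\sum_{t\notin[1,l]}|\mu_t^{E_0}|\le C$.

For $0\le i<J$, let $\kappa_i$ be the least $h$ with $\phi(h)\ge30\cdot2^i$. Since $30m\le\Phi(n)\le\phi(n)$, we have $\kappa_i\le n$. Consequently
$$\sum_{i<J}2^{-i}\kappa_i=\sum_{h=0}^{n-1}\ \sum_{i<J:\ 30\cdot2^i>\phi(h)}2^{-i}\le60H(n)\le l .$$

Put $g_i=l+\kappa_i$, $l_0=l$ and $l_{i+1}=2l_i+2g_i$. Let $E_{i+1}$ be the intersection of $E_i$ with its translate by $l_i+2g_i$. Then $E_i$ depends on an interval of length
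$$l_i=2^i\Big(l+\sum_{k<i}2^{-k}g_k\Big)\le4\cdot2^il .$$
Since $\alpha(g_i)\le e^{-30\cdot2^i}$, Lemma 1 shows inductively that $\mathbb P(E_i)\ge2\cdot8^{-2^i}$.

Let $E=E^{(n)}$ be the translate of $E_J$ by $3n$. It has the required probability, because $m\le\Phi(n)/(4R)$. It is the intersection of $m$ translates $A_k$ of $E_0$, carried by intervals $I_k\subset(3n,4n]$ of length $l$.

At stage $i$ there are $m2^{-i-1}$ intersections. For each of them, the bound (8) is at most $C2^ie^{-5\cdot2^i}64^{2^i}\le C2^ie^{-2^{i-1}}$. Hence
$$\Big\|\mu^E-\sum_{k=1}^m\mu^{A_k}1_{I_k}\Big\|_{\ell^1}\le Cm,$$
with $C$ independent of $R$. By (4), $\psi$ varies by at most $Cln^{d-2}$ on each $I_k$. Therefore
$$\sum_{t\ge n}\psi_t\mu_t^E\ge mn^{d-1}\big(c\sqrt l-Cl^{3/2}/n-C\big).$$
Choose first $R$ and then $n$ large. As $m\ge n/(8l)$, the right side is at least $cn^dH(n)^{-1/2}$.

It remains to treat the sites $t<n$. We have $\mathbb P(E)\ge\alpha(n)^{1/R}$. So Davydov's inequality and (6) bound $|\sum_{t<n}\psi_t\mu_t^E|$ by $C\alpha(n)^{1/3}\le C/n$, which is negligible. ∎

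*End of the proof.* Fix a large $n_1$. Let $n_{i+1}$ be the least integer of the form $4^sn_i$, $s\ge1$, with $\Phi(n_{i+1})\ge2\Phi(n_i)$. Then $\Phi(n_{i+1})\le8\Phi(n_i)$. Put $G_i=E^{(n_1)}\cap\dots\cap E^{(n_i)}$.

We claim that $\mathbb P(G_i)\ge e^{-2\Phi(n_i)/R}$. This holds for $i=1$. If it holds for $i$, then
$$\mathbb P(G_i)\,\mathbb P(E^{(n_{i+1})})\ge2e^{-2\Phi(n_{i+1})/R}\ge2\alpha(n_{i+1})^{2/R}.$$
So Lemma 1 applies with $g=n_{i+1}$ and $u=2g$, and proves the claim for $i+1$. The corresponding error in (7) for $\xi=X$ is at most $C\alpha(n_{i+1})^{1/3}\le C/n_{i+1}$, which is summable.

Let $n_k\le N<n_{k+1}$. Since $d<1/2$, the terms of $D(N)$ with $n_i\le n<n_{i+1}$ add up to at most $Cn_i^{d-1/2}\sqrt{\Phi(n_i)}$. Hence
$$x:=\mathbb E[X\mid G_k]\ge c\sum_{i\le k}n_i^{d-1/2}\sqrt{\Phi(n_i)}-C\ge cD(N)-C .$$

Suppose that $D(\infty)=\infty$. Then $x\to\infty$, and the Cauchy–Schwarz inequality gives $x\,\mathbb P(G_k)/2\le\|X\|_2\,\mathbb P(X>x/2)^{1/2}$. For large $N$ this yields $\mathbb P(X>x/2)\ge\mathbb P(G_k)^2\ge e^{-\Phi(N)}$, as required.

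If $D(\infty)<\infty$, it suffices to choose $c$ with $\mathbb P(X>cD(\infty))>0$, because $\Phi(N)\to\infty$. ∎

### A.3. An auxiliary sequence of signs

**Proposition 5.** *Let $\phi$ be a finite rate function with $\phi(h)\ge4\log(h+1)$. There is a centered, strictly stationary sequence $Y_t\in\{-1,1\}$ such that, for all $h,n\ge1$ and all real $c_1,\dots,c_n$,*
$$\beta_Y(h)\le e^{-\phi(h)},\tag{9}$$
$$\mathbb E\exp\Big(\sum_{t=1}^nc_tY_t\Big)\le2\exp\big(5n\max_tc_t^2\big),\tag{10}$$
$$|Y_1+\dots+Y_n|\le Cn/\sqrt{H(n)}\quad\text{a.s.}\tag{11}$$

We start from iid signs and forbid, scale by scale, long runs of blocks with large sums. The main point is that the range of dependence created at each scale is comparable to the length of one block, however long the forbidden runs are. Two lemmas are needed.

**Lemma 3.** *For every power of two $h$, there is a stationary $28h$-dependent random subset of $\mathbb Z$ whose spacings all lie in $[h,2h)$.*

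*Proof.* For $h=1$ take $\mathbb Z$. Given the set for $h$, color its successive points with an independent Holroyd–Liggett sequence. The colored set is stationary, and it is still $28h$-dependent. Indeed, some point lies between any two half-lines at distance greater than $28h$. Given the set, the two color sequences read outwards are then independent, with laws that do not depend on the set.

Keep the points whose color is a local maximum. Consecutive local maxima are between two and six places apart, so the new spacings lie in $[2h,12h)$. In each spacing, insert points at steps of $2h$ from the left until the remainder lies in $[2h,4h)$. Membership in the resulting set is determined by the colored set within distance $14h$. The resulting set is therefore $56h$-dependent. ∎

Fix $k\ge0$. Call a set of integers *admissible* if it does not contain $k+1$ consecutive integers. For finite $V\subset\mathbb Z$ define
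$$F_V(u)=\sum_{S\subset V\text{ admissible}}\ \prod_{i\in S}u_i\prod_{i\in V\setminus S}(1-u_i).$$

**Lemma 4.**

*(a) $F_V$ is affine in each $u_i$ and equals $F_{V\setminus\{i\}}$ when $u_i=0$. If $V$ and $V'$ are at distance at least two, then $F_{V\cup V'}=F_VF_{V'}$.*

*(b) Let $T\subset V$. Suppose that $u_i=1$ on $T$ and $u_i=-\pi_i/(1-\pi_i)$ off $T$, with $0\le\pi_i\le\bar\pi\le1/4$. Then $0\le F_V\le e^{2\bar\pi|V|}$, and $F_V=0$ if $T$ is not admissible.*

*(c) For $i\in V$,*
$$F_{V\setminus\{i\}}-F_V=\sum_{Q}\ \prod_{s\in Q}u_s\prod_{s\in\partial Q}(1-u_s)\;F_{V\setminus(Q\cup\partial Q)} .$$
*The sum runs over the intervals $Q\subset V$ such that $i\in Q$, $|Q|\ge k+1$ and $Q\setminus\{i\}$ is admissible. Here $\partial Q$ is the set of neighbors of $Q$ in $V$.*

*Proof.* Part (a) is immediate.

For (c), the left side is the sum of the products defining $F_V$, taken over those $S$ that are not admissible while $S\setminus\{i\}$ is. Group these sets by their maximal run $Q$ containing $i$.

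For (b), only the sets $S\supset T$ contribute, so we may assume that $T$ is admissible. Write $V\setminus T=\{w_1<\dots<w_n\}$. Put $Z_{-1}=Z_0=1$ and
$$Z_s=\sum_{S\subset\{w_1,\dots,w_s\}}1\{T\cup S\text{ admissible}\}\prod_{i\in S}(-\pi_i).$$
Then $F_V=Z_n\prod_{i\in V\setminus T}(1-\pi_i)^{-1}$.

Classify $S$ by the longest terminal string $W_l=\{w_{s-l+1},\dots,w_s\}$ that it contains. If $l<s$, the site $w_{s-l}$ is absent from $T\cup S$, so admissibility can be checked separately on each side of it. Thus
$$Z_s=\sum_{l=0}^s(-1)^l\theta_lZ_{s-l-1},\qquad\theta_l=1\{T\cup W_l\text{ admissible}\}\prod_{i\in W_l}\pi_i .$$
Here $\theta_0=1$ and $\theta_{l+1}\le\theta_l/4$.

Suppose that $Z_{t-1}/2\le Z_t\le Z_{t-1}$ for $0\le t<s$. The alternating sum then has nonincreasing terms, so $Z_{s-1}\ge Z_s\ge Z_{s-1}-Z_{s-2}/4\ge Z_{s-1}/2$. By induction $0<Z_n\le1$, which proves (b). ∎

*Proof of Proposition 5.* Let $B=2^{32}$, and let $K\ge144B^3$ be a constant to be fixed in Step 3. For $j\ge0$ put $h_j=B^j$ and $\delta_j=K/\sqrt{H(h_j)}$. Put $r_0=0$ and, for $j\ge1$,
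$$r_j=40h_j,\qquad k_j=\Big\lfloor\frac{\phi(h_{j+1})}{K\Phi(h_j)}\Big\rfloor,\qquad\ell_j=2(k_j+2)h_j,\qquad\bar\pi_j=\tfrac14h_{j+1}^{-4}e^{-2K\Phi(h_j)} .$$
Write $S(I)=\sum_{t\in I}Y_t$. An interval is *bad at level $j$* if it has a subinterval $I$ with $|S(I)|>\delta_jh_j$.

**⋄ Step 1: the laws $P_j$.** We construct stationary, sign-symmetric, $r_j$-dependent laws $P_j$ on $\{-1,1\}^{\mathbb Z}$, with expectations $E_j$. Let $P_0$ be the law of iid symmetric signs. Suppose that $P_{j-1}$ is given and that
$$P_{j-1}(I\text{ is bad at level }j)\le\bar\pi_j\quad\text{whenever }|I|\le2h_j .\tag{12}$$
This will be verified in Step 3.

Take a random set $\{m_i\}$ from Lemma 3 with $h=h_j$, and call its points *markers*. Define the *blocks* $I_i=[m_i,m_{i+1}-r_{j-1})$. Their lengths lie in $[h_j/2,2h_j)$, and they are independent under $P_{j-1}$. For fixed markers, put
$$\pi_i=P_{j-1}(I_i\text{ is bad}),\qquad u_i=\frac{1\{I_i\text{ is bad}\}-\pi_i}{1-\pi_i}.$$
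Then $E_{j-1}u_i=0$, $E_{j-1}|u_i|=2\pi_i$ and $1-u_i\ge0$.

For finite $\Lambda\subset\mathbb Z$, let $V(\Lambda)=\{i:m_i\in\Lambda\}$. Let $W_{j,\Lambda}$ be the average over the markers of $F_{V(\Lambda)}(u)$, with $k=k_j$. This is a function of the signs in $\Lambda+[0,2h_j)$. Lemmas 3 and 4 give
$$0\le W_{j,\Lambda}\le e^{2\bar\pi_j|\Lambda|},\qquad W_{j,\Lambda\cup\Lambda'}=W_{j,\Lambda}W_{j,\Lambda'}\ \text{ if }\ \mathrm{dist}(\Lambda,\Lambda')>30h_j .\tag{13}$$

For a function $f$ of the signs in a finite set $U$, define
$$E_jf=E_{j-1}[fW_{j,\Lambda}],$$
where $\Lambda$ is any finite set containing the $3h_j$-neighborhood of $U$. By Lemma 4(a), a block at distance greater than $r_{j-1}$ from $U$ can be integrated out. So the definition does not depend on $\Lambda$, and $E_j1=1$.

Kolmogorov's theorem yields a stationary, sign-symmetric law $P_j$. By (13) and the $r_{j-1}$-dependence of $P_{j-1}$, it is $r_j$-dependent. By Lemma 4(b), it has almost surely the following property.

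$(\ast_j)$ For every finite interval $U$ there is a set of markers, with spacings in $[h_j,2h_j)$, such that no $k_j+1$ consecutive blocks inside $U$ are all bad at level $j$.

**⋄ Step 2: each $P_J$ satisfies (9).** Fix $h\ge1$ and let $j$ satisfy $r_{j-1}<h\le r_j$. If $J<j$ there is nothing to prove. Otherwise let $f$, with $0\le f\le1$, depend on $U=[-n,0]\cup[h,h+n]$.

We remove the blocks near the origin from the weights, starting at the top level. Put $\Delta_l=\phi(h_{l+1})h_{l+1}$, so that $\ell_l\le\Delta_l$ and $\Delta_{l+1}\ge B\Delta_l$. Set $G_J=1$. For $l=J,J-1,\dots,j$, choose a finite set $\Lambda_l$ containing the $3h_l$-neighborhood of $U$ and of the sites on which $G_l$ depends. Then set
$$G_{l-1}=G_l\,W_{l,\Lambda_l\setminus[-\Delta_l,\Delta_l]} .$$

The function $G_l$ depends only on sites with $|t|\ge4\Delta_l$. Call a block of level $l$ *central* if it is within $k_l+1$ places of a block whose marker lies in $[-\Delta_l,\Delta_l]$. Central blocks lie in $|t|\le2\Delta_l$. Hence, under $P_{l-1}$ and for fixed markers, each central block is independent of $G_l$ and all the other blocks jointly.

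It follows that $E_{l-1}[G_lF_V]$ does not change when central blocks are removed from $V=V(\Lambda_l)$. Its average over the markers is $E_lG_l$. By downward induction, $E_{l-1}G_{l-1}=E_lG_l=1$.

Now remove, one at a time, the blocks whose marker lies in $[-\Delta_l,\Delta_l]$. In Lemma 4(c), the set $Q\cup\partial Q$ consists of central blocks, and there are at most $s$ intervals $Q$ of size $s$. Each removal therefore satisfies
$$E_{l-1}\big[G_l|F_V-F_{V\setminus\{i\}}|\big]\le E_{l-1}[G_lF_{V(\Lambda_l)}]\sum_{s>k_l}s(2\bar\pi_l)^s\le(4\bar\pi_l)^{k_l+1}E_{l-1}[G_lF_{V(\Lambda_l)}].$$
We average over the markers and use $(k_l+1)K\Phi(h_l)\ge\phi(h_{l+1})$. This gives
$$\big|E_l[fG_l]-E_{l-1}[fG_{l-1}]\big|\le(2\Delta_l+1)(4\bar\pi_l)^{k_l+1}\le3h_{l+1}^{-3}e^{-\phi(h_{l+1})}.$$
Since $h\le h_{j+1}$, summing over $l\ge j$ yields $|E_Jf-E_{j-1}[fG_{j-1}]|\le e^{-\phi(h)}/3$.

By (13), $G_{j-1}$ is a function of the sites $t\le0$ times a function of the sites $t\ge h$. These two half-lines are independent under $P_{j-1}$. Thus $f\mapsto E_{j-1}[fG_{j-1}]$ is a product probability measure on the two parts of $U$. A joint law within distance $\varepsilon$ of a product law is within $3\varepsilon$ of the product of its own marginals. Letting $n\to\infty$ proves (9) for $P_J$.

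**⋄ Step 3: proof of (10) and (12).** Suppose that $P_0,\dots,P_J$ have been constructed. Under each of them, Step 2 bounds the covariance at lag $h$ by $4(h+1)^{-4}$. Hence $\mathrm{Var}(\sum c_tY_t)\le2\sum c_t^2$.

Let $\lambda=\max|c_t|$, and let $i\le J$ be the largest index with $\lambda r_i\le1/2$. We claim that
$$E_i\exp\Big(\sum_{t=1}^n c_tY_t\Big)\le e^{4\lambda^2n}.$$
This is clear for $i=0$. Otherwise, cut $[1,n]$ into pieces of length $r_i$, the last possibly shorter. The weighted sum $\Sigma$ over a piece satisfies $|2\Sigma|\le1$, so $E_ie^{2\Sigma}\le1+4E_i\Sigma^2$. Pieces of the same parity are independent, and the Cauchy–Schwarz inequality proves the claim.

By (13), passing from $P_i$ to $P_J$ multiplies this bound by at most
$$\exp\Big(\sum_{i<l\le J}2\bar\pi_l(n+6h_l)\Big)\le2e^{\lambda^2n}.$$
Here we used that $\lambda>1/(2r_{i+1})$ when $i<J$. This proves (10) for $P_J$.

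Apply this with $J=j-1$. Chernoff's bound and a union over subintervals show that the left side of (12) is at most $16h_j^2\exp(-K^2\Phi(h_j)/40)$. Since $\Phi(h)\ge c\log h$, this is at most $\bar\pi_j$ for all $j\ge1$ once $K$ is large. The induction is complete.

On a window of length $n$, the total variation distance between $P_j$ and $P_{j-1}$ is at most $e^{2\bar\pi_j(n+6h_j)}-1$, which is summable in $j$. So the $P_j$ converge to a stationary, sign-symmetric law satisfying (9) and (10). On every finite window, this law is absolutely continuous with respect to each $P_j$. It therefore satisfies all the properties $(\ast_j)$ almost surely.

**⋄ Step 4: proof of (11).** Fix a sequence satisfying every $(\ast_j)$, and put
$$v_i=\sup_{|I|\ge h_i}|S(I)|/|I| .$$
The sequence $(v_i)$ is nonincreasing and $v_0\le1$. We use the fact that an interval of length at least $n$ splits into intervals with lengths in $[n,2n)$. To each level $j\ge1$ we attach an index $i(j)\ge j$ at which it lowers $v$.

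*Levels with $k_j=0$.* Put $i(j)=j$. No block is bad. An interval of length less than $2h_j$ meets at most three blocks and three gaps between blocks. A subinterval of a gap is the difference of two intervals of lengths $h_{j-1}$ and at most $41h_{j-1}$. Hence
$$v_j\le3\delta_j+126B^{-1}v_{j-1}\le\max\{6\delta_j,\ B^{-3/4}v_{j-1}\}.\tag{14}$$

*Levels with $k_j\ge1$.* Let $i=i(j)$ be the least index with $h_{i-1}\ge\ell_j$. Then $h_{i-1}\le6Bk_jh_j$. By $(\ast_j)$, every interval of length $\ell_j$ contains a block that is not bad.

If $3h_{i-1}\le|I|<6h_{i-1}$, we can remove such a block from $I$ and leave two intervals of length at least $h_{i-1}$. So $|S(I)|\le v_{i-1}(|I|-h_j/2)+\delta_jh_j$. Distinguishing whether or not $v_{i-1}\ge4\delta_j$, we get
$$v_i\le\max\big\{4\delta_j,\ e^{-h_j/(24h_{i-1})}v_{i-1}\big\}.\tag{15}$$
Also $H(h_i)\le H(h_{j+1})+6B^2k_jh_j/\phi(h_{j+1})$. Thus, for levels of both kinds,
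$$H(h_{i(j)})\le2B\,H(h_j).\tag{16}$$

*Accumulating the gains.* Put
$$x_j=\tfrac12\log\frac{H(h_{j+2})}{H(h_{j+1})},\qquad y_i=\sum_{j:\,i(j)=i}x_j .$$
We always have $x_j\le\frac12\log B$. If $k_j\ge1$, we also have
$$x_j\le\frac{h_{j+2}}{2\phi(h_{j+1})H(h_j)}\le\frac{B^2}{2Kk_j}\le\frac{3B^3h_j}{Kh_{i(j)-1}}\le\frac{h_j}{48h_{i(j)-1}} .$$
So the levels with $k_j\ge1$ and $i(j)=i$ contribute at most $h_{j^*}/(24h_{i-1})\le1$ to $y_i$, where $j^*$ is the largest of them.

If $k_i=0$, then $y_i\le\frac34\log B$ and we use (14). Otherwise we use (15) and (16) for $j^*$, or monotonicity if no level is attached to $i$. In every case
$$v_i\le\max\{B\delta_i,\ e^{-y_i}v_{i-1}\},\qquad\text{and hence}\qquad v_i\le B\max_{0\le l\le i}\delta_l\,e^{-(y_{l+1}+\dots+y_i)} .$$

Fix $l\le i$, and let $j'$ be the least level above $l$ with $i(j')>i$. Every level $j$ with $l<j<j'$ satisfies $l<i(j)\le i$. By (16) applied to $j'$,
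$$y_{l+1}+\dots+y_i\ge\tfrac12\log\frac{H(h_{j'+1})}{H(h_{l+2})}\ge\tfrac12\log\frac{H(h_i)}{2B^3H(h_l)} .$$
Therefore $v_i\le C\delta_i$. For $h_i\le n<h_{i+1}$ we have $H(n)\le BH(h_i)$, and (11) follows. ∎

### A.4. Proof of Theorem 2

**⋄ Step 1: removing the correlations.** If $\phi$ takes the value $\infty$, then $H$ is bounded. We then let $\epsilon$ be iid symmetric signs and go to Step 2.

Otherwise put $\phi_1(0)=1$ and $\phi_1(h)=A\phi(h+1)$ for $h\ge1$, where $A$ is a large constant. Then $\phi_1(h)\ge cA\log(h+1)$, and the function $H_1$ associated with $\phi_1$ satisfies $H_1\ge H/(2A)$. Let $Y$ be given by Proposition 5 for $\phi_1$. Its autocovariances satisfy $|\gamma(h)|\le4e^{-\phi_1(h)}$ for $h\ge1$. Define
$$\rho(h)=\gamma(h)+4\sum_{l>h}(l-h)\gamma(l),\qquad h\ge0 .$$
Taking second differences gives, for $h\ge1$,
$$\rho(h+1)-2\rho(h)+\rho(h-1)=\gamma(h+1)+2\gamma(h)+\gamma(h-1).\tag{17}$$
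For large $A$ we have $|\rho(0)-1|\le1/4$, $|\rho(h)|\le e^{-\phi_1(h)/2}$ for $h\ge1$, and $\sum_{h\ge1}|\rho(h)|^{1/2}\le1/8$.

We now build a bounded sequence with autocovariances $\rho$. Take mutually independent variables $\zeta_t,\zeta'_t,M_t,M'_t$, independent of $Y$. The first two are symmetric signs. The last two equal $l\ge1$ with probability $2|\rho(l)|^{1/2}$, and equal $0$ otherwise. Put $s(l)=\operatorname{sign}\rho(l)$ for $l\ge1$, $s(0)=0$, and
$$Z_t=\tfrac12\zeta_t+\tfrac12s(M_t)\,\zeta_{t-M_t}1\{M'_{t-M_t}=M_t\}+w\zeta_t',\qquad w^2=\rho(0)-\tfrac14-\sum_{l\ge1}|\rho(l)| .$$
Each $\zeta_u$ is copied at most once, at time $u+M'_u$. Hence $\mathbb EZ_0Z_l=\rho(l)$ for all $l\ge0$.

For $t\ge h$, delete the middle term of $Z_t$ whenever $M_t\ge t$. The modified future is independent of $(Z_t)_{t\le0}$. So, for large $A$,
$$\beta_Z(h)\le2\sum_{t\ge h}\mathbb P(M_0\ge t)\le4\sum_{l\ge h}le^{-\phi_1(l)/4}\le e^{-\phi_1(h)/8}.$$

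Finally put
$$\epsilon_t=Y_t+Y_{t-1}+Z_t-Z_{t-1}.$$
This sequence is bounded, centered and stationary, with positive variance. By (17) it is uncorrelated. For $h\ge2$,
$$\beta(h)\le\beta_Y(h-1)+\beta_Z(h-1)\le2e^{-A\phi(h)/8}.$$
For large $A$, this gives (A1), (A3) and the stated mixing rate.

**⋄ Step 2: the tail of $X_0$.** The terms in $Z$ telescope, so (11) gives $|\epsilon_1+\dots+\epsilon_n|\le Cn/\sqrt{H(n)}$. This bound is trivial in the iid case. By (5), almost surely $|\sum_{j<N}\psi_j\epsilon_{-j}|\le CD(N)$.

Consider the remainder $R_N=\sum_{j\ge N}\psi_j\epsilon_{-j}$. By (4) and summation by parts, $Z$ contributes at most $CN^{d-1}$ to it. By (10), the contribution of the signs with $2^sN\le j<2^{s+1}N$ has sub-Gaussian Orlicz norm at most $C(2^sN)^{d-1/2}$. Summing these norms over $s\ge0$ gives
$$\mathbb P(|R_N|>x)\le2\exp(-cx^2N^{1-2d}).$$
Take $x=C'N^{d-1/2}\sqrt{\Phi(N)}\le C'D(N)$. For large $C'$ the right side is at most $e^{-\Phi(N)}$, since $\Phi\ge1$. ∎

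### A.5. Proof of Theorem 4

**⋄ Step 1: construction.** For $k\ge1$ put $N_k=2^k$ and $\lambda_k=\min\{1,K\sqrt{\phi(4N_k)/N_k}\}$, where $K$ is large. Let $\epsilon^{(0)}=\eta$.

Call a time $s$ a *$k$-alarm* if $|\sum_{t\in I}\epsilon_t^{(k-1)}|>\lambda_kN_k$ for some interval $I$ of length at most $N_k$ ending at $s$. Put $w_t^{(k)}=\lambda_k$ if $[t-N_k,t-1]$ contains a $k$-alarm, and $w_t^{(k)}=1$ otherwise. Set $\epsilon_t^{(k)}=w_t^{(k)}\epsilon_t^{(k-1)}$.

By induction, $w_t^{(k)}$ depends only on the $\eta_s$ with $t-4N_k<s<t$. Hence each $\epsilon^{(k)}$ is a martingale difference sequence bounded by one. Azuma's inequality gives
$$\mathbb P(w_t^{(k)}\ne1)\le2N_k^2e^{-K^2\phi(4N_k)/2}.$$
This is summable for large $K$, so $\sigma_t=\prod_kw_t^{(k)}$ is almost surely positive. The noise $\epsilon_t=\sigma_t\eta_t$ satisfies (A0), (A1) and (A4).

**⋄ Step 2: mixing.** For $t\ge h$, replace $\epsilon_t$ by $\eta_t\prod_{k:\,4N_k\le t}w_t^{(k)}$. The modified future is independent of $(\eta_s)_{s\le0}$. Hence, for large $K$,
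$$\beta(h)\le2\sum_{k:\,4N_k>h}4N_k\,\mathbb P(w_0^{(k)}\ne1)\le e^{-K\phi(h)} .$$
This gives (A3) and the stated rate.

**⋄ Step 3: boundedness.** Let $|I|\le N_k$ and $l\ge k$. The times $t$ for which $[t-N_l,t-1]$ contains an $l$-alarm form a union of intervals of length $N_l\ge|I|$. The other times in $I$ therefore form an interval $J_l$, possibly empty. On $I$ we have
$$w^{(l)}=\lambda_l1_I+(1-\lambda_l)1_{J_l}.\tag{18}$$

The time just before the last point of $J_k$ is not a $k$-alarm. So $|\sum_{t\in J_k}\epsilon_t^{(k-1)}|\le\lambda_kN_k+1$, and (18) gives
$$\Big|\sum_{t\in I}\epsilon_t^{(k)}\Big|\le2\lambda_kN_k+1\qquad\text{whenever }|I|\le N_k .$$
The right side of (18) is a convex combination of indicators of subintervals of $I$. So this bound passes to $\epsilon^{(l)}$ for every $l>k$, and then to $\epsilon$.

Consequently $|\epsilon_1+\dots+\epsilon_n|\le C\sqrt{n\phi(8n)}$. By (5) and the monotonicity of $\phi$, all partial sums of the series defining $X_0$ are bounded by $C\sum_{h\ge1}h^{d-3/2}\sqrt{\phi(h)}$. This is finite by (3), so $X_0$ is bounded. ∎
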